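# A SHORT PROOF OF THE NECESSARY CONDITIONS FOR A CLASS OF BILEVEL OPTIMAL CONTROL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the necessary optimality conditions of Palagachev and Gerdts for partially calm bilevel optimal control problems with smooth data and a locally Lipschitz lower level value function. The proof covers their estimate of the generalized gradient of the value function, for normal and bounded lower level multipliers. It also covers their normality criterion, under full row rank and interior point conditions. Enclosing a convex set in a polytope reduces each nonsmooth step to the classical smooth minimum principle. A misprint in the original definition of partial calmness is corrected, and an example shows that the correction is necessary.

*Mathematics Subject Classification.* 49K15, 49J52, 91A65.

*Key words and phrases.* Bilevel optimal control, value function, minimum principle, polyhedral approximation.

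## 1. Introduction

We study two nested optimal control problems. The final state of the upper one is a parameter of the lower one, and only optimal processes of the lower one are admitted in the upper one.

**Problem 1.1** (ULP)**.** Minimize $\Phi(x(T),y(T))$ subject to $(x,u)\in\mathcal S(y(T))$ and

$$\dot y=F(x,y,v),\quad v(t)\in V\quad\text{a.e. in }(0,T),\qquad y(0)=y_0. \tag{1.1}$$

For $\eta\in\mathbb R^{n_y}$, the set $\mathcal S(\eta)$ consists of the global minimizers of the following problem.

**Problem 1.2** (LLP($\eta$))**.** Minimize $\varphi(x(T))$ subject to $\psi(x(T),\eta)=0$ and

$$\dot x=f(x,u),\quad u(t)\in U\quad\text{a.e. in }(0,T),\qquad x(0)=x_0. \tag{1.2}$$

The time $T>0$ and the vectors $x_0\in\mathbb R^{n_x}$, $y_0\in\mathbb R^{n_y}$ are fixed, and $\psi$ takes values in $\mathbb R^{n_\psi}$. States belong to $W^{1,\infty}$ and controls to $L^\infty$. The *value function* $\mathcal V(\eta)$ is the infimum of LLP($\eta$), with $\inf\emptyset=+\infty$.

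The value function approach to dynamic bilevel problems was developed by Ye [13], and partial calmness is due to Ye and Zhu [14]. Benita and Mehlitz [1] treat a finite dimensional lower level. For Problem 1.1, necessary conditions were obtained by Palagachev and Gerdts [10, Theorem 3.3], in a statement that incorporates their sensitivity result [10, Theorem 2.2]. We prove both results. The simplification concerns all three parts of the argument.

- **Sensitivity.** The proof in [10] uses proximal analysis, compare [4]. It passes through proximal and limiting subgradients, compactness for the joint state and adjoint system, and the Lipschitz criterion of [5]. Here a single inequality, (2.5), gives the Lipschitz property and the gradient estimate together.
- **Existence of multipliers.** The proof in [10] invokes the nonsmooth maximum principle [12, Theorem 6.2.3]. Here the smooth principle is applied to the given process, and a limit of finite dimensional vectors is taken.
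- **Normality.** The proof in [10] uses the surjectivity of a linearized operator and the open mapping theorem. Here one integration by parts suffices.

We use two results from control theory: the classical smooth minimum principle and Filippov's compactness theorem. The proof in [10] needs both as well. From nonsmooth analysis we use only the definition of the generalized gradient and its support function.

The ingredients have precedents. Replacing a nonsmooth cost by a convex majorant is the idea of Pshenichnyi's upper convex approximations [11]. The auxiliary problem in Section 2 is an infimal convolution, used as in the doubling of variables for viscosity solutions [6]. The integration by parts is standard and occurs at the end of the proof in [10]. Our contribution is to choose the majorant and the convolution kernel so that both auxiliary problems are classical ones.

The standing assumptions are those of [10]:

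- $(A_1)$ $\Phi,F,\varphi,f$ are of class $C^1$, and $\psi$ is of class $C^2$.
- $(A_2)$ $U\subset\mathbb R^{n_u}$ and $V\subset\mathbb R^{n_v}$ are compact and convex.
- $(A_3)$ $\|f(x,u)\|\le k(t)(1+\|x\|)$ on $[0,T]\times\mathbb R^{n_x}\times U$ for some integrable $k$.
- $(A_4)$ Each set $f(x,U)$ is convex.
- $(A_5)$ $\nabla_y\psi$ has full row rank everywhere.

A *multiplier* of $(x,u)\in\mathcal S(\eta)$ is a triple $(\lambda_0,\lambda,\sigma)$ with $\lambda_0\ge0$, $\lambda\in W^{1,\infty}$, $\sigma\in\mathbb R^{n_\psi}$ and $(\lambda_0,\sigma)\ne0$, such that

$$\dot\lambda=-\nabla_xf(x,u)^\top\lambda,\qquad \lambda(T)=\lambda_0\nabla\varphi(x(T))+\nabla_x\psi(x(T),\eta)^\top\sigma, \tag{1.3}$$

$$\lambda(t)^\top f(x(t),u(t))=\min_{u'\in U}\lambda(t)^\top f(x(t),u')\quad\text{a.e. in }(0,T). \tag{1.4}$$

**Remark 1.3.** Three points in the statements of [10] are read as the proofs there require.

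1. "Full rank" means full row rank, which the pseudoinverses in [10] presuppose.
2. Partial calmness involves $\mathcal V(y(T))$, as in [14] and in the penalized problem [10, (3.15)]. The term $\mathcal V(\hat y(T))$ in [10, Definition 3.2] is a misprint.
3. In [10], $\partial\mathcal V$ is defined only where $\mathcal V$ is finite and locally Lipschitz. We make this requirement explicit.

Section 4 shows that the theorem fails with the misprinted definition, and also if its control matrix has only full column rank.

## 2. Lipschitz continuity and generalized gradient of the value function

If $\mathcal V$ is Lipschitz near $\bar y$, set

$$\mathcal V^\circ(\bar y;d):=\limsup_{\eta\to\bar y,\ t\searrow0}\frac{\mathcal V(\eta+td)-\mathcal V(\eta)}{t},\qquad \partial\mathcal V(\bar y):=\{\zeta\mid \zeta^\top d\le\mathcal V^\circ(\bar y;d)\ \text{for all }d\}.$$

The set $\partial\mathcal V(\bar y)$ is nonempty, compact and convex, and $\mathcal V^\circ(\bar y;d)=\max\{\zeta^\top d\mid\zeta\in\partial\mathcal V(\bar y)\}$, see [2, Proposition 2.1.2].

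For a polytope $P=\operatorname{co}\{\zeta_1,\dots,\zeta_m\}$ we write

$$s_P(d):=\max_j\zeta_j^\top d.$$

Thus $\zeta\in P$ if and only if $\zeta^\top d\le s_P(d)$ for all $d$. Every nonempty compact convex set $D$ lies in the interior of a polytope contained in a prescribed neighborhood of $D$. Indeed, cover $D$ by the interiors of finitely many small cubes centered in $D$ and take the convex hull of the cubes.

We now state the two classical results. The first is Filippov's theorem, see [3, Theorem 23.2].

**Theorem 2.1.** *Under $(A_1)$–$(A_4)$, the reachable set $R:=\{x(T)\mid (x,u)\text{ satisfies (1.2)}\}$ is compact.*

The second is Pontryagin's principle.

**Theorem 2.2.** *Let $g,c,\ell_1,\dots,\ell_m$ be of class $C^1$ and let $W$ be compact. Consider the minimization of $\max_j\ell_j(z(T),\theta)$ subject to*

$$\dot z=g(z,w),\quad w(t)\in W,\quad z(0)=z_0,\quad c(z(T),\theta)=0,$$

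*where $\theta$ is a free finite dimensional parameter, possibly absent. Let $(\hat z,\hat w,\hat\theta)$ be optimal among the feasible triples with $(z(T),\theta)$ near $\hat e:=(\hat z(T),\hat\theta)$.*

*Then there is $(\alpha,\xi)\neq0$ with all $\alpha_j\ge0$, and with $\alpha_j=0$ unless $\ell_j(\hat e)$ is maximal, such that $L:=\sum_j\alpha_j\ell_j+\xi^\top c$ satisfies $\nabla_\theta L(\hat e)=0$. Moreover, the solution of*

$$\dot p=-\nabla_zg(\hat z,\hat w)^\top p \tag{2.1}$$

*with $p(T)=\nabla_zL(\hat e)$ satisfies, for some constant $h$,*

$$p(t)^\top g(\hat z(t),\hat w(t))=\min_{w\in W}p(t)^\top g(\hat z(t),w)=h\quad\text{a.e. in }(0,T). \tag{2.2}$$

This is the smooth principle with endpoint equalities and inequalities, as formulated in [8, Theorem 2]; for proofs with measurable controls see [7, 9]. One applies it to the minimization of $\tau$ subject to $\ell_j\le\tau$, with $\tau$ and $\theta$ as constant states whose initial values are free. The adjoints of these states vanish. Hence $\nabla_\theta L(\hat e)=0$, and the cost multiplier equals $\sum_j\alpha_j$. In particular, $(\alpha,\xi)=0$ would force all multipliers to vanish.

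The hypothesis of [10, Theorem 2.2] at a point $\bar y$ with $\mathcal S(\bar y)\ne\emptyset$ is the following.

- $(H)$ There are $r,C>0$ such that, whenever $\|\eta-\bar y\|\le r$, every multiplier of every $(x,u)\in\mathcal S(\eta)$ has $\lambda_0>0$ and, when scaled to $\lambda_0=1$, satisfies $\|\sigma\|\le C$.

Feasibility of LLP($\eta$) for $\eta\neq\bar y$ is not assumed. Define

$$M(\eta):=\{\nabla_y\psi(x(T),\eta)^\top\sigma\mid (x,u)\in\mathcal S(\eta)\text{ has the multiplier }(1,\lambda,\sigma)\},$$

and let $Z(\bar y)$ be the set of all limits of sequences $\gamma_i\in M(\eta_i)$ with $\eta_i\to\bar y$.

**Theorem 2.3.** *Let $(A_1)$–$(A_4)$ hold, let $\mathcal S(\bar y)\neq\emptyset$, and let $(H)$ hold at $\bar y$. Then $\mathcal V$ is finite and Lipschitz near $\bar y$, and*

$$\partial\mathcal V(\bar y)\subseteq\operatorname{co}Z(\bar y)\subseteq\operatorname{co}\bigcup_{(x,u)\in\mathcal S(\bar y)}\left\{\nabla_y\psi(x(T),\bar y)^\top\sigma\ \middle|\ \begin{array}{l}(\lambda,\sigma)\text{ satisfies (1.3)}\\ \text{with }\lambda_0=1,\ \eta=\bar y\end{array}\right\}. \tag{2.3}$$

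*Proof.* By $(H)$ and Theorem 2.1, the sets $M(\eta)$ are uniformly bounded near $\bar y$. So $Z(\bar y)$ is compact, and it is nonempty by Theorem 2.2. Let $P=\operatorname{co}\{\zeta_1,\dots,\zeta_m\}$ contain $Z(\bar y)$ in its interior. After decreasing $r$, we have

$$M(\eta)\subseteq P\qquad\text{for }\|\eta-\bar y\|\le r, \tag{2.4}$$

since otherwise $Z(\bar y)$ would contain a point outside $\operatorname{int}P$.

Put $K:=\max_j\|\zeta_j\|$ and $\omega:=\max_R\varphi-\min_R\varphi$, and fix $N>3\omega/r^2+3K/r$. We claim that

$$\mathcal V(y)\le\mathcal V(\eta)+s_P(y-\eta)+N\|y-\eta\|^2\qquad\text{for }\|y-\bar y\|\le r/3\text{ and all }\eta. \tag{2.5}$$

Fix such a vector $y$ and minimize

$$J(a,\eta):=\varphi(a)+s_P(y-\eta)+N\|y-\eta\|^2\qquad\text{subject to }a\in R,\ \psi(a,\eta)=0.$$

The feasible set is nonempty and closed, and $J$ is coercive on it. Hence there is a minimizer $(x(T),\eta^*)$, where $(x,u)$ satisfies (1.2). Keeping $\eta^*$ fixed shows that $(x,u)\in\mathcal S(\eta^*)$. It suffices to prove that $d:=y-\eta^*$ vanishes, because then $\mathcal V(y)=\min J$, which gives (2.5).

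Comparison with a feasible pair $(a,\bar y)$ yields

$$N\|d\|^2\le\omega+K\|d\|+Kr/3+Nr^2/9.$$

If $\|d\|\ge2r/3$, division by $\|d\|^2$ gives $N\le3\omega/r^2+3K/r$, contrary to the choice of $N$. Therefore $\|\eta^*-\bar y\|<r$.

Now apply Theorem 2.2 with $\theta=\eta$, $c=\psi$ and $\ell_j=\varphi(a)+\zeta_j^\top(y-\eta)+N\|y-\eta\|^2$. It provides a multiplier $(\sum_j\alpha_j,\lambda,\sigma)$ of $(x,u)$. By $(H)$ we may scale it so that $\sum_j\alpha_j=1$. Stationarity in $\eta$ reads

$$\nabla_y\psi(x(T),\eta^*)^\top\sigma=\sum_j\alpha_j\zeta_j+2Nd.$$

The left side belongs to $P$ by (2.4), and $\zeta_j^\top d=s_P(d)$ whenever $\alpha_j>0$. Taking the scalar product with $d$, we obtain

$$s_P(d)\ge s_P(d)+2N\|d\|^2.$$

So $d=0$, and (2.5) is proved.

By (2.5), $\mathcal V$ is finite and Lipschitz with constant $K+Nr$ on the ball of radius $r/3$ about $\bar y$. The same inequality gives $\mathcal V^\circ(\bar y;\cdot)\le s_P$, that is, $\partial\mathcal V(\bar y)\subseteq P$. Intersecting over all such $P$ proves the first inclusion in (2.3).

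For the second, let $\gamma=\lim\nabla_y\psi(x_i(T),\eta_i)^\top\sigma_i$ be a point of $Z(\bar y)$. Along a subsequence, $x_i(T)\to a\in R$ and $\sigma_i\to\sigma$. Then $\psi(a,\bar y)=0$ and $\varphi(a)=\lim\mathcal V(\eta_i)=\mathcal V(\bar y)$. Hence any process $(x,u)$ ending at $a$ lies in $\mathcal S(\bar y)$, and $\gamma=\nabla_y\psi(x(T),\bar y)^\top\sigma$. Finally, take for $\lambda$ the solution of the linear problem (1.3). □

**Remark 2.4.** The last set in (2.3) is the one in [10, (2.1)]. Its definition omits the minimum condition (1.4), so it does not restrict $\sigma$. The bound by the compact set $\operatorname{co}Z(\bar y)$ is sharper, since $Z(\bar y)$ is built from multipliers that satisfy (1.4).

## 3. Single level reformulation and necessary conditions

A feasible process of LLP($\eta$) is optimal exactly when its cost does not exceed $\mathcal V(\eta)$. Thus ULP is equivalent to the following problem.

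**Problem 3.1** (SLOCP)**.** Minimize $\Phi(x(T),y(T))$ subject to (1.1), (1.2) and

$$\psi(x(T),y(T))=0,\qquad\varphi(x(T))-\mathcal V(y(T))\le0.$$

At every feasible point the last constraint holds with equality.

**Definition 3.2.** SLOCP is *partially calm* at $(\hat x,\hat y,\hat u,\hat v)$ with modulus $\mu\ge0$ if

$$\Phi(x(T),y(T))-\Phi(\hat x(T),\hat y(T))+\mu\big(\varphi(x(T))-\mathcal V(y(T))\big)\ge0 \tag{3.1}$$

for all $(x,y,u,v)$ that satisfy (1.1), (1.2) and $\psi(x(T),y(T))=0$.

Below, a hat on a function denotes evaluation along $(\hat x,\hat y,\hat u,\hat v)$ or at its final state.

**Theorem 3.3** (Palagachev and Gerdts)**.** *Assume $(A_1)$–$(A_5)$. Let $(\hat x,\hat y,\hat u,\hat v)$ be a local solution of SLOCP at which the problem is partially calm with modulus $\mu\ge0$, and put $\bar y:=\hat y(T)$.*

*(a) Let $\mathcal V$ be Lipschitz near $\bar y$, so that $\partial\mathcal V(\bar y)$ is defined. Then there are $\lambda_0\ge0$, $\xi\in\mathbb R^{n_\psi}$, $p_x,p_y\in W^{1,\infty}$ and $h\in\mathbb R$, with $(\lambda_0,\xi)\ne0$, such that a.e. in $(0,T)$*

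$$\dot p_x=-\nabla_x\hat f^\top p_x-\nabla_x\hat F^\top p_y,\qquad \dot p_y=-\nabla_y\hat F^\top p_y, \tag{3.2}$$

$$\hat f^\top p_x=\min_{u\in U}f(\hat x,u)^\top p_x,\qquad \hat F^\top p_y=\min_{v\in V}F(\hat x,\hat y,v)^\top p_y, \tag{3.3}$$

$$\hat f^\top p_x+\hat F^\top p_y=h, \tag{3.4}$$

*and*

$$\begin{aligned}p_x(T)&=\lambda_0\nabla_x\hat\Phi+\lambda_0\mu\nabla\hat\varphi+\nabla_x\hat\psi^\top\xi,\\ p_y(T)&\in\lambda_0\nabla_y\hat\Phi-\lambda_0\mu\,\partial\mathcal V(\bar y)+\nabla_y\hat\psi^\top\xi.\end{aligned} \tag{3.5}$$

*(b) If $(H)$ holds at $\bar y$, then the Lipschitz condition in (a) is fulfilled and $\partial\mathcal V(\bar y)$ satisfies (2.3).*

*(c) In the situation of (a), suppose that $B(t):=\operatorname{diag}(\nabla_u\hat f,\nabla_v\hat F)$ has full row rank a.e. Suppose also that some $d_x,d_y\in W^{1,\infty}$ and $d_u,d_v\in L^\infty$ satisfy*

$$\begin{gathered}\dot d_x=\nabla_x\hat f\,d_x+\nabla_u\hat f\,d_u,\qquad \dot d_y=\nabla_x\hat F\,d_x+\nabla_y\hat F\,d_y+\nabla_v\hat F\,d_v,\\ d_x(0)=0,\quad d_y(0)=0,\quad\nabla_x\hat\psi\,d_x(T)+\nabla_y\hat\psi\,d_y(T)=0,\end{gathered} \tag{3.6}$$

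*with $\hat u+d_u\in\operatorname{int}U$ and $\hat v+d_v\in\operatorname{int}V$ a.e. Then (3.2)–(3.5) hold with $\lambda_0=1$.*

*Proof.* Write $z=(x,y)$, $w=(u,v)$, $g=(f,F)$, $W=U\times V$ and $G(x,y)=\Phi(x,y)+\mu\varphi(x)$. For $p=(p_x,p_y)$, conditions (3.2)–(3.4) are exactly (2.1)–(2.2).

(a) Let $P=\operatorname{co}\{\zeta_1,\dots,\zeta_m\}$ contain $\partial\mathcal V(\bar y)$ in its interior. Then

$$\mathcal V(\bar y)-\mathcal V(\eta)\le s_P(\bar y-\eta)\qquad\text{for }\eta\text{ near }\bar y. \tag{3.7}$$

Otherwise (3.7) fails at points $\eta_i=\bar y-t_id_i$ with $t_i\searrow0$ and unit vectors $d_i\to d$. The Lipschitz property then gives

$$\mathcal V^\circ(\bar y;d)\ge\limsup_i\frac{\mathcal V(\eta_i+t_id_i)-\mathcal V(\eta_i)}{t_i}\ge s_P(d),$$

which contradicts $\partial\mathcal V(\bar y)\subset\operatorname{int}P$.

Consider a process as in Definition 3.2 with $y(T)$ near $\bar y$. By (3.7), (3.1) and $\varphi(\hat x(T))=\mathcal V(\bar y)$,

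$$G(z(T))+\mu s_P(\bar y-y(T))\ \ge\ G(z(T))+\mu\big(\mathcal V(\bar y)-\mathcal V(y(T))\big)\ \ge\ G(\hat z(T)),$$

with equality at $\hat z$. Thus Theorem 2.2 applies to $(\hat z,\hat w)$, with $c=\psi$ and $\ell_j=G+\mu\zeta_j^\top(\bar y-y)$. Put $\lambda_0=\sum_j\alpha_j$, scale so that $\lambda_0+\|\xi\|=1$, and write $\sum_j\alpha_j\zeta_j=\lambda_0\zeta$ with $\zeta\in P$. We obtain (2.1)–(2.2) with

$$p(T)=\lambda_0\nabla\hat G-\lambda_0\mu\,(0,\zeta)+\nabla\hat\psi^\top\xi. \tag{3.8}$$

Now let $P$ run through a sequence of such polytopes shrinking to $\partial\mathcal V(\bar y)$. Along a subsequence the vectors $(\lambda_0,\xi,\zeta)$ converge, and the limit satisfies $\lambda_0+\|\xi\|=1$ and $\zeta\in\partial\mathcal V(\bar y)$. All the functions $p$ solve the same linear equation (2.1), so they converge uniformly. Hence (2.1), (2.2) and (3.8) persist in the limit, outside a countable union of null sets. This proves (a).

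(b) Since $(\hat x,\hat u)\in\mathcal S(\bar y)$, this follows from Theorem 2.3.

(c) Suppose that $\lambda_0=0$ in (a). Then $\xi\neq0$, and $p(T)=\nabla\hat\psi^\top\xi\ne0$ by $(A_5)$. By (2.1), $p$ vanishes nowhere, so $b:=B^\top p\ne0$ a.e.

By (2.2) and the convexity of $W$, the point $\hat w(t)$ minimizes $w\mapsto b(t)^\top w$ over $W$ for a.e. $t$. A nonzero linear function has no interior minimizer. With $d_w=(d_u,d_v)$ and $d_z=(d_x,d_y)$, we therefore have $b^\top d_w>0$ a.e. But (2.1) and (3.6) give $\frac{d}{dt}(p^\top d_z)=b^\top d_w$, whence

$$0<\int_0^Tb^\top d_w\,dt=p(T)^\top d_z(T)=\xi^\top\nabla\hat\psi\,d_z(T)=0.$$

This contradiction shows that $\lambda_0>0$, and we divide the multipliers by $\lambda_0$. □

## 4. Two examples on the hypotheses

The following examples justify the readings in Remark 1.3 and play no role in the proofs. In both, $T=1$, the initial states are zero, and $(A_1)$–$(A_5)$ hold.

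### 4.1. Partial calmness

Let $\dot x=u\in[-1,1]\times[0,1]$, $\dot y=v\in[-1,1]$ and

$$\psi=x_1-y,\qquad\varphi=-(1+x_2)x_1,\qquad\Phi=1-x_2-\varphi.$$

Then $\mathcal V(\eta)=\min\{-\eta,-2\eta\}$ for $|\eta|\le1$. Feasibility in SLOCP forces $x_2(1)=1$ if $y(1)>0$, and $x_2(1)=0$ if $y(1)<0$. So $\Phi\ge0$ on the feasible set, and $\hat u=(0,1)$, $\hat v=0$ is optimal.

If $\mathcal V(y(T))$ is replaced by $\mathcal V(\hat y(T))$, inequality (3.1) with $\mu=1$ becomes $1-x_2(1)\ge0$, which is true. The additional assumptions in (c) hold with $d_u=(0,-1/2)$ and $d_v=0$.

However, for $\lambda_0=1$ we get $p_x=(\xi,-1)$ and $p_y\in-\partial\mathcal V(0)-\xi$. Condition (3.3) forces $\xi=0$ and $p_y=0$. This is impossible, since $\partial\mathcal V(0)=[-2,-1]$.

### 4.2. The rank condition

Let $U=V=[-1,1]$ and

$$f=(u,x_1),\qquad F=(v,x_1+v^2),\qquad\psi=y_2-x_2,\qquad\varphi=0,\qquad\Phi=y_1.$$

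Then $\mathcal V=0$ near the origin. The terminal constraint reads $\int_0^1v^2\,dt=0$, so the zero process is optimal, and partial calmness holds with $\mu=0$. The matrix $B$ has full column rank, and the zero solution of (3.6) satisfies the interior point condition.

For $\lambda_0=1$, condition (3.3) would require $v=0$ to minimize $v+\xi v^2$ on $[-1,1]$. This fails for every $\xi$.

## 5. Conclusions and outlook

The theorem of Palagachev and Gerdts, read as in Remark 1.3, follows from the classical minimum principle applied to two auxiliary problems. At the lower level, a polytope encloses the sensitivities given by the multipliers. At the upper level, a polytope encloses the generalized gradient. The case of a value function that is not locally Lipschitz lies outside that theorem, compare [10, Remark 3.4], and is not treated here.
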